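\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Lim}{\mathcal{L}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}

\title{On the role of second moments in the CLT for discrete Fourier transforms of functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete Fourier transforms, normalized by $\sqrt n$, of a stationary, ergodic and purely non-deterministic time series in a Hilbert space, assuming only a first moment. We construct a generalized spectral density whose trace integrates to the possibly infinite variance. At almost every frequency, either the transforms diverge in probability or each of their limit laws is the corresponding Gaussian law convolved with a circular law. This gives a converse to the known CLT and an extension of it to infinite variance. Examples show that the result is sharp. Under any moment condition weaker than the second, a single Bernoulli shift can have all these convolutions as subsequential limits at almost every frequency.
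\end{abstract}

\section{Introduction}

Let $(X_t\colon t\in\mathbb{Z})$ be a functional time series, by which we mean a strictly stationary sequence of random elements of a real separable Hilbert space. Its frequency domain analysis rests on the discrete Fourier transform
$$
S_n(\theta)=\sum_{t=1}^n X_te^{-\ii t\theta},\quad \theta\in[-\pi,\pi].
$$
The asymptotic theory for $S_n(\theta)$ needs remarkably little information on the dependence. Put $\G_t=\sigma(X_s\colon s\le t)$ and $\G_{-\infty}=\bigcap_t\G_t$, and consider the class of \emph{purely non-deterministic} processes.

\begin{Assumption}\label{ass}
The stationary sequence $(X_t)$ is ergodic, $E\|X_0\|<\infty$, and $E[X_0|\G_{-\infty}]$ vanishes almost surely.
\end{Assumption}

If in addition $E\|X_0\|^2<\infty$, then $S_n(\theta)/\sqrt n$ is asymptotically complex Gaussian for almost every $\theta$. This was proved by \citet{PW} for real valued processes and by \citet{CH} in Hilbert spaces. There are versions for $K$-systems \citep{CC}, for processes started from a fixed past \citep{BP}, for random fields \citep{PZ} and, most recently, for random measures \citep{Bj}. All of them assume second moments, a condition which \citet{CH} describe as ``obligatory'' and ``necessary''. It is certainly needed for their statements on covariance operators. We ask to what extent it is needed for the weak convergence, and how much of their theorem survives without it.

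At one fixed frequency no moment can be deduced from a limit theorem, as one sees at $\theta=0$ by adding differences $\varepsilon_t-\varepsilon_{t-1}$ of heavy tailed noise. Converse results therefore use additional structure. For instance, \citet{EJ} obtain a finite variance for stationary ergodic martingale differences from the boundedness of $E|S_n(0)|/\sqrt n$. Limit theory under infinite variance, on the other hand, usually concerns regularly varying tails and norming constants larger than $\sqrt n$. See \citet{KM} for the periodogram of linear processes and \citet{MM} for Gaussian limits of partial sums. We know of no earlier result on the limit laws of $S_n(\theta)/\sqrt n$ under Assumption~\ref{ass} alone.

Our Theorem~\ref{main} shows that under this assumption the CLT persists as a \emph{lower bound}. Although there may be no covariances, there is a generalized spectral density, and its trace $f$ satisfies $\int f=E\|X_0\|^2\le\infty$. For almost every $\theta$, either $f(\theta)=\infty$ and $\|S_n(\theta)\|/\sqrt n$ diverges in probability, or every limit law of $S_n(\theta)/\sqrt n$ has the corresponding Gaussian law as a convolution factor. Theorem~\ref{main2} draws two conclusions. The variance is finite if and only if the lower limit of the medians of $\|S_n(\theta)\|^2/n$ is integrable in $\theta$. Moreover, the CLT holds almost everywhere on each interval on which this lower limit is integrable, whether or not the variance is finite.

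These results are stated in Section~\ref{se:main}. In Section~\ref{se:examples} we give three constructions which mark their limits. The first determines all variance functions that occur in the scalar CLT under Assumption~\ref{ass}. They need not be integrable, so second moments are not necessary. The second is a process, with moments as close to the second as we wish, which has \emph{every} law permitted by Theorem~\ref{main} as a subsequential limit at almost every frequency. The third is an explicit process with tails of order at most $x^{-2}$ for which the whole sequence $S_n(\theta)/\sqrt n$ converges to a non-Gaussian law at almost every frequency. Section~\ref{se:proofs} contains the proofs of the main results.

\section{Main results}\label{se:main}

We first fix the notation. The observations lie in a real separable Hilbert space $H_0\ne\{0\}$ with complexification $H=H_0+\ii H_0$. We fix an orthonormal basis $(v_j)$ of $H_0$ and let $\Pi_k$ be the projection onto the complex span of the $v_j$ with $j\le k$. There is no loss in assuming that $X_t=X_0\circ T^t$, where $T$ is an invertible, ergodic and measure preserving map of a countably generated probability space. A \emph{stationary filtration} is an increasing sequence of $\sigma$-algebras $\K_t=T^{-t}\K_0$, and $\K_{-\infty}$ is its intersection. The Fourier transform of any other process $(Y_t)$ is written $S_n^Y(\theta)$.

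The characteristic functional of a law $\mu$ on $H$ is $\hat\mu(u)=\int e^{\ii\re\langle x,u\rangle}\mu(dx)$. We call $\mu$ \emph{circular} if it is invariant under all maps $x\mapsto e^{\ii\alpha}x$, $\alpha\in\mathbb R$. The circular Gaussian law with covariance operator $\Gamma$ is denoted by $\CN_H(0,\Gamma)$. Its characteristic functional is $\exp(-\langle\Gamma u,u\rangle/4)$, and it depends continuously on $\Gamma$ in trace norm. We write $\Lim_\theta$ for the set of all weak limits of subsequences of the laws of $S_n(\theta)/\sqrt n$.

In this parametrization, Theorem~1 of \citet{CH} gives the following. A square integrable process $(Y_t)$ which satisfies Assumption~\ref{ass} has a spectral density $\F^Y_\theta$, that is, $E[Y_h\otimes Y_0]=\int_{-\pi}^\pi\F_\theta^Ye^{\ii h\theta}d\theta$, and for almost every $\theta$
\begin{equation}\label{CH}
\frac{S_n^Y(\theta)}{\sqrt n}\dto\CN_H(0,2\pi\F_\theta^Y),\qquad
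\frac{E\|S_n^Y(\theta)\|^2}{n}\to2\pi\,\tr(\F^Y_\theta).
\end{equation}

\begin{Theorem}\label{main}
Let $(X_t)$ satisfy Assumption~\ref{ass}. There are an even measurable function $f\colon[-\pi,\pi]\to[0,\infty]$ and, whenever $f(\theta)<\infty$, a non-negative definite operator $\F_\theta$ with trace $f(\theta)$, such that
\begin{description}
\item[(I)] $\int_{-\pi}^\pi f(\theta)\,d\theta=E\|X_0\|^2$, where both sides may be infinite, and, unless $X_0=0$ a.s., $\int_{-\pi}^\pi\log\min\{f(\theta),1\}\,d\theta>-\infty$.
\end{description}
Moreover, with $\gamma_\theta=\CN_H(0,2\pi\F_\theta)$, the following holds for almost every $\theta$:
\begin{description}
\item[(II)] if $f(\theta)=\infty$, then $\|S_n(\theta)\|/\sqrt n\to\infty$ in probability;
\item[(III)] if $f(\theta)<\infty$, then for all $r>0$
$$
\limsup_{n\to\infty}\ \sup_{y\in H}P\big(\|S_n(\theta)/\sqrt n-y\|\le r\big)\le\gamma_\theta\{x\colon\|x\|\le r\};
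$$
\item[(IV)] if $f(\theta)<\infty$, then $\Lim_\theta\subset\{\gamma_\theta*\nu\colon\nu\text{ is a circular law on }H\}$.
\end{description}
\end{Theorem}

Part {\bf (IV)} has the form of the convolution theorem of \citet{Ha} in estimation theory, although its origin is different.

Let us describe where $\F_\theta$ comes from. Truncating $X_t$ is of little use, because the discarded part depends on the retained part and may cancel it. We condition on the large values instead. Call a stationary filtration $(\K_t)$ \emph{admissible} if $X_0$ is $\K_0$-measurable and every coordinate $\langle Y_0,v_j\rangle$ of
\begin{equation}\label{Y}
Y_t=X_t-E[X_t|\K_{-\infty}]
\end{equation}
is square integrable. The spectral densities of the processes $(\Pi_kY_t)$ are then the sections of an infinite matrix $\F^\K_\theta$. Inequalities between such matrices refer to all finite sections. We obtain admissible filtrations by adding to $\G_t$ the rounded large values of the \emph{entire} trajectory, past and future. The transform of $(Y_t)$ is then asymptotically Gaussian and independent of the rest of $S_n(\theta)$. The essential point is that the added information has small entropy, which forces $Y_t\to X_t$ when the thresholds grow. We define $\F_\theta$ as the increasing limit of the resulting matrices, see Section~\ref{se:constr}. From now on $f$ and $\F_\theta$ refer to this construction. The next result shows that $\F_\theta$ is the least upper bound of all the $\F_\theta^\K$, so it does not depend on the thresholds.

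\begin{Proposition}\label{prop}
Under Assumption~\ref{ass}, every admissible filtration satisfies $\F_\theta^\K\le\F_\theta$ for almost all $\theta$ with $f(\theta)<\infty$.
\end{Proposition}

Our second theorem is expressed through medians, which exist without any moments. Let $\mathrm{med}(\xi)=\inf\{c\colon P(\xi\le c)\ge1/2\}$ and
$$
M(\theta)=\liminf_{n\to\infty}\ \mathrm{med}\left(\frac{\|S_n(\theta)\|^2}{2\pi n}\right)\in[0,\infty].
$$

\begin{Theorem}\label{main2}
Let $(X_t)$ satisfy Assumption~\ref{ass}.
\begin{description}
\item[(a)] We have $\frac15E\|X_0\|^2\le\int_{-\pi}^\pi M(\theta)\,d\theta\le2E\|X_0\|^2$, infinite values included.
\item[(b)] Let $I\subset(0,\pi)$ be an open interval. Then $\int_IM<\infty$ if and only if $\int_If<\infty$, and in this case $S_n(\theta)/\sqrt n\dto\gamma_\theta$ for almost every $\theta\in I$.
\end{description}
\end{Theorem}

Comparing {\bf (b)} with \eqref{CH} we see that $\F_\theta$ is the usual spectral density when the variance is finite. We note three further consequences, all under Assumption~\ref{ass}.\medskip

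\noindent
(i) Suppose that for almost every $\theta$ the set $\Lim_\theta$ contains a law whose second moment is at most $g(\theta)$, where $g$ is integrable. Then $M\le g/\pi$ by Markov's inequality, and so $E\|X_0\|^2<\infty$. In this sense second moments \emph{are} necessary.\medskip

\noindent
(ii) If one law $\mu$ belongs to $\Lim_\theta$ for almost every $\theta$, then $M$ is essentially bounded. Hence the variance is finite and $\mu$ is Gaussian.\medskip

\noindent
(iii) If $\|S_n(\theta)\|/\sqrt n$ is bounded in probability for \emph{every} $\theta\in(0,\pi)$, then the CLT holds almost everywhere on a dense open subset of $(0,\pi)$. Indeed, the sets $\{\theta\colon P(\|S_n(\theta)\|>r\sqrt n)\le1/2\text{ for all }n\}$, $r\in\mathbb N$, are closed and cover $(0,\pi)$. By Baire's theorem the union of their interiors is dense, and $M$ is bounded on each of them.

\section{Examples}\label{se:examples}

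All our examples are Bernoulli shifts, that is, $X_t$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$ for i.i.d.\ innovations in some Polish space. By the zero-one law, an integrable and centered Bernoulli shift satisfies Assumption~\ref{ass}.

Throughout this section $\varphi\colon[0,\infty)\to[0,\infty)$ is an arbitrary continuous, increasing and concave function with $\varphi(0)=0$ and $\varphi(y)/y\to0$ as $y\to\infty$. The ratio may tend to zero as slowly as we like, so the condition $E\varphi(\|X_0\|^2)<\infty$ can be arbitrarily close to a second moment. In the proofs we assume that $\varphi(y)\ge\sqrt y$, since we may add $\sqrt y$ to $\varphi$. For finitely many independent symmetric random elements $\xi_j$ we have
\begin{equation}\label{phi}
E\varphi\Big(\Big\|\sum_j\xi_j\Big\|^2\Big)\le E\varphi\Big(\sum_j\|\xi_j\|^2\Big)\le\sum_jE\varphi(\|\xi_j\|^2).
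\end{equation}
To see this, insert independent signs, apply Jensen's inequality to the signs, and use that $\varphi$ is subadditive. We will also need the following \emph{approximation principle} \citep[Theorem~3.2]{Bi}. If $\xi_{n,J}\dto\mu_J$ for each $J$, if $\mu_J\to\mu$ weakly, and if $\lim_J\limsup_nP(\|\xi_n-\xi_{n,J}\|>\delta)=0$ for all $\delta>0$, then $\xi_n\dto\mu$.

\begin{Lemma}\label{le:sum}
Let $U^{(j)}$, $j\ge1$, be square integrable Bernoulli shifts with symmetric marginals, driven by independent innovation sequences. Suppose that $\sum_jE\varphi(\|U_0^{(j)}\|^2)<\infty$, where $\varphi(y)\ge\sqrt y$. Then $X_t=\sum_jU_t^{(j)}$ is a centered Bernoulli shift with $E\varphi(\|X_0\|^2)<\infty$, and $\sum_j\F_\theta^{U^{(j)}}\le\F_\theta$ almost everywhere on $\{f<\infty\}$.
\end{Lemma}
\begin{proof}
The series converges absolutely in $L^1$ and almost surely. The moment bound follows from \eqref{phi} and Fatou's lemma. Fix $J$. Let $\K_t$ be generated by the innovations of $U^{(1)},\ldots,U^{(J)}$ up to time $t$ and by all innovations of the other components. By independence and the zero-one law, $E[U_0^{(j)}|\K_{-\infty}]=0$ for $j\le J$. Hence $(\K_t)$ is admissible with $Y_t=\sum_{j\le J}U^{(j)}_t$, and Proposition~\ref{prop} applies.
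\end{proof}\bigskip

\noindent
\emph{Example 1: Gaussian limits under infinite variance.}\bigskip

\noindent
For a square integrable process the limiting variance is an integrable function of $\theta$. Without second moments the only restriction left, apart from symmetry, is the logarithmic condition in {\bf (I)}.

\begin{Theorem}\label{th:gauss}
Let $H_0=\mathbb R$ and let $g\colon[-\pi,\pi]\to[0,\infty)$ be even and measurable. There is a non-zero process satisfying Assumption~\ref{ass} and
\begin{equation}\label{clt}
S_n(\theta)/\sqrt n\dto\CN_{\mathbb C}(0,2\pi g(\theta))\quad\text{for almost every }\theta
\end{equation}
if and only if $\int_{-\pi}^\pi\log\min\{g,1\}>-\infty$. It can be chosen as a Bernoulli shift with $E\varphi(X_0^2)<\infty$. Its variance is infinite exactly when $g$ is not integrable.
\end{Theorem}

\begin{proof}
If \eqref{clt} holds, then $f\le g$ almost everywhere by {\bf (II)} and {\bf (IV)}. With {\bf (I)} this proves the necessity, and with {\bf (I)} and \eqref{CH} it proves the last assertion.

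For the construction write $g=\sum_{j\ge1}g_j$, where
$$
g_j=2^{-j}\min\{g,1\}+(g-1)1\{j<g\le j+1\}.
$$
Each $g_j$ is even and bounded and has an integrable logarithm. By Szeg\H{o}'s factorization theorem, $2\pi g_j=|A_j|^2$ almost everywhere, where $A_j(\theta)=\sum_{k\ge0}a_{j,k}e^{-\ii k\theta}$ has real, square summable coefficients. Choose $L_j\ge1$ and then $p_j\in(0,1)$ such that
$$
\varphi\Big(\sum_{k>L_j}a_{j,k}^2\Big)\le2^{-j},\qquad L_jp_j\le2^{-j},\qquad p_j\sum_{k\le L_j}\varphi(a_{j,k}^2/p_j)\le2^{-j}.
$$
Let the $\varepsilon_s^{(j)}$ be independent, equal to $\pm p_j^{-1/2}$ with probability $p_j/2$ each and to zero otherwise. Put $U_t^{(j)}=\sum_ka_{j,k}\varepsilon^{(j)}_{t-k}$. By \eqref{phi} and Jensen's inequality, $E\varphi(|U_0^{(j)}|^2)\le2^{1-j}$. Thus Lemma~\ref{le:sum} applies to $X_t=\sum_jU_t^{(j)}$.

The sum of the first $J$ components satisfies \eqref{CH} with spectral density $\sum_{j\le J}g_j$. It remains to bound the other components. Write $A_j=B_j+Q_j$, where $B_j$ contains the terms with $k\le L_j$, and split $\sum_{j>J}U_t^{(j)}=R'_t+R''_t$ accordingly. The function $\sum_j|Q_j|^2$ is integrable. Hence both $\sum_j|Q_j|^2$ and $\sum_j|B_j|^2$ are finite almost everywhere. The process $R''$ is square integrable, and by \eqref{CH}
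$$
E|S_n^{R''}(\theta)|^2/n\to\sum_{j>J}|Q_j(\theta)|^2\quad\text{for almost every }\theta.
$$
With probability at least $1-2\sum_{j>J}L_jp_j\ge1-2^{1-J}$ we have $\varepsilon_s^{(j)}=0$ for all $j>J$ and all $s\in(-L_j,0]\cup(n-L_j,n]$. On this event
$$
S_n^{R'}(\theta)=\sum_{j>J}B_j(\theta)\sum_{s=1}^n\varepsilon_s^{(j)}e^{-\ii s\theta}.
$$
The right hand side has second moment $n\sum_{j>J}|B_j(\theta)|^2$. The approximation principle now gives \eqref{clt}.
\end{proof}\bigskip

\noindent
\emph{Example 2: All permitted limit laws at once.}\bigskip

\noindent
The next theorem shows that the inclusion {\bf (IV)} cannot be improved under any moment condition weaker than the second. It also shows that integrability of $f$ in Theorem~\ref{main2} cannot be relaxed to integrability of $\varphi(f)$.

\begin{Theorem}\label{th:univ}
For every $H_0$ and every $\varphi$ as above there is a centered Bernoulli shift in $H_0$ such that $E\varphi(\|X_0\|^2)<\infty$, $f$ is finite almost everywhere, $\int_{-\pi}^\pi\varphi(f(\theta))\,d\theta<\infty$, and for almost every $\theta$
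$$
\Lim_\theta=\{\gamma_\theta*\nu\colon\nu\text{ is a circular law on }H\}.
$$
\end{Theorem}

Placing different laws on widely separated scales is an idea which goes back to the universal laws of \citet{Do}; see \citet{Vo} for partial sums of stationary sequences. Here each component must be visible at most frequencies on its own scale and must fade on all larger scales. We use spikes which repeat with period $d$ for a long time. A sample of length $d$ sees them once, while in longer samples the repetitions cancel, unless $\theta$ is close to a multiple of $2\pi/d$.

\begin{proof}
We first describe one component. Let $d\ge2$ and $p\in(0,1)$, and let $\rho$ be a law on $H_0\times H_0$ under which $\|a\|+\|b\|\le c$, where $c\ge1$. To each $s\in\mathbb Z$ attach a pair $(a_s,b_s)$ with law $\rho$ and a symmetric sign $\sigma_s$, and declare $s$ to be a renewal with probability $p$. All these choices are independent. If $\tau=\tau(t)$ is the last renewal not after $t$, put
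$$
U_t=\sqrt d\,\sigma_\tau\big(a_\tau1\{t-\tau\equiv0\bmod d\}+b_\tau1\{t-\tau\equiv1\bmod d\}\big).
$$
This is a bounded Bernoulli shift with symmetric marginals. The contribution to $S_n^U(\theta)$ of the stretch between two renewals consists of two geometric sums, so its norm is at most $c\sqrt d/|\sin(d\theta/2)|$. The stretches carry independent signs, and on average at most $1+np$ of them meet $[1,n]$. Therefore
\begin{equation}\label{fade}
\frac{E\|S_n^U(\theta)\|^2}{n}\le\frac{c^2d\,(1/n+p)}{\sin^2(d\theta/2)}.
\end{equation}

Let $p\to0$ with $d$ and $\rho$ fixed. Then $\tau(0)$ becomes uniformly distributed modulo $d$, and for small $p$
\begin{equation}\label{sparse}
P(U_0\ne0)\le3/d,\qquad E\|U_0\|^2\le3c^2,\qquad E\varphi(\|U_0\|^2)\le3\varphi(c^2d)/d.
\end{equation}
Let $\kappa\in\{1,\ldots,d\}$ be congruent to $\tau(0)$. For small $p$, with probability at least $1-2/d$ there is no renewal in $[1,d]$ and $\kappa\ne d$. On this event
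\begin{equation}\label{visible}
S_d^U(\theta)/\sqrt d=\omega\,(a+be^{-\ii\theta}),
\end{equation}
where $(a,b)=(a_{\tau(0)},b_{\tau(0)})$ has law $\rho$ and is independent of the unimodular variable $\omega=\sigma_{\tau(0)}e^{-\ii\kappa\theta}$. Finally, $\tr(\F^U_\theta)\to0$ in measure by \eqref{CH} and \eqref{fade}, while its integral stays below $3c^2$. Since $\varphi(y)=o(y)$, uniform integrability gives $\int\varphi(\tr(\F_\theta^U))\,d\theta\to0$.

Now take finitely supported laws $\rho_j$, with bounds $c_j\ge 1$, such that every law on $H_0\times H_0$ is the weak limit of a subsequence of $(\rho_j)$. Choose $d_j\ge2$ recursively such that
$$
3\varphi(c_j^2d_j)/d_j\le2^{-j},\qquad c_j^2d_j\le4^{-j}d_{j+1}.
$$
Let $U^{(j)}$ be independent components with parameters $\rho_j$, $d_j$, $p_j$. We take $p_j$ so small that \eqref{sparse} holds, that \eqref{visible} holds with probability at least $1-2/d_j$, and that
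$$
c_j^2d_jp_j\le4^{-j},\qquad\int_{-\pi}^\pi\varphi\big(\tr(\F_\theta^{U^{(j)}})\big)d\theta\le2^{-j}.
$$
Lemma~\ref{le:sum} applies to $X_t=\sum_jU^{(j)}_t$. Put $\F'_\theta=\sum_j\F_\theta^{U^{(j)}}$. By subadditivity, $\int\varphi(\tr(\F_\theta'))\,d\theta\le1$. In particular $\gamma'_\theta=\CN_H(0,2\pi\F_\theta')$ is defined for almost every $\theta$.

Fix such a $\theta\notin\{0,\pm\pi\}$ at which \eqref{CH} holds for all finite sums of components and at which $\sin^2(d_l\theta/2)\ge2^{-l}$ for all large $l$. By the Borel--Cantelli lemma this excludes only a null set. Write $\xi_{l,j}=S_{d_j}^{U^{(l)}}(\theta)/\sqrt{d_j}$, so that $S_{d_j}(\theta)/\sqrt{d_j}=\sum_l\xi_{l,j}$. For large $J$ we get from \eqref{fade} that
$$
E\Big\|\sum_{J<l<j}\xi_{l,j}\Big\|^2\le\sum_{l>J}2^l\cdot2\cdot4^{-l}=2^{1-J}.
$$
Hence $\sum_{l<j}\xi_{l,j}\dto\gamma_\theta'$ by the approximation principle. By \eqref{sparse},
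$$
P\Big(\sum_{l>j}\xi_{l,j}\ne0\Big)\le\sum_{l>j}3d_j/d_l\le4^{1-j}.
$$
Let $\nu$ be any circular law. The map $(a,b)\mapsto a+be^{-\ii\theta}$ is a homeomorphism from $H_0\times H_0$ onto $H$, so along some subsequence the images of $\rho_j$ converge to $\nu$. Multiplication by an independent unimodular variable does not increase the bounded Lipschitz distance to a circular law. Thus \eqref{visible} gives $\xi_{j,j}\dto\nu$ along this subsequence. By independence, $\gamma'_\theta*\nu\in\Lim_\theta$.

It remains to identify $\F'_\theta$. Taking for $\nu$ the point mass at zero we find $\gamma_\theta'\in\Lim_\theta$. For almost every $\theta$, parts {\bf (II)} and {\bf (IV)} then give $f(\theta)<\infty$ and $\hat\gamma'_\theta\le\hat\gamma_\theta$, that is, $\F_\theta\le\F'_\theta$. Lemma~\ref{le:sum} gives the opposite inequality. So $\gamma_\theta'=\gamma_\theta$, and equality holds in {\bf (IV)}.
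\end{proof}\bigskip

\noindent
\emph{Example 3: Convergence to a non-Gaussian law.}\bigskip

\noindent
The factor $\nu$ can be present even when the whole sequence converges. Let $\varepsilon_s^{(d)}$, $d\ge1$, $s\in\mathbb Z$, be independent, each being the difference of two independent Poisson variables with mean $d^{-5}/2$. We superpose seasonal moving averages of all periods:
\begin{equation}\label{seasonal}
X_t=\sum_{d\ge1}\sqrt d\ \sum_{k=0}^{d^3-1}\varepsilon^{(d)}_{t-kd}.
\end{equation}

\begin{Theorem}\label{th:nongauss}
The process \eqref{seasonal} is a centered Bernoulli shift with $P(|X_0|>x)=O(x^{-2})$. There is a law $\nu$ on $\mathbb C$ with infinite second moment, not depending on $\theta$, such that for almost every $\theta$
$$
\frac{S_n(\theta)}{\sqrt n}\dto\gamma_\theta*\nu\qquad\text{and}\qquad 2\pi f(\theta)=\sum_{d\ge1}\frac{\sin^2(d^4\theta/2)}{d^4\sin^2(d\theta/2)}<\infty.
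$$
\end{Theorem}

We do not attempt to describe all laws $\nu$ which can arise along the whole sequence.

\begin{proof}
The $d$-th term of $X_0$ is $\sqrt dN_d$, where $N_d$ is a difference of independent Poisson variables with mean $d^{-2}/2$. Its first absolute moment is at most $d^{-3/2}$, so Lemma~\ref{le:sum} applies with $\varphi(y)=\sqrt y$. The probability that $N_d\ne0$ for some $d>x^2$ is $O(x^{-2})$. The sum over $d\le x^2$ has variance $O(\log x)$ and fourth cumulant at most $x^2$, hence fourth moment $O(x^2)$. The tail bound follows from Markov's inequality.

We next define $\nu$. For $0<y\le x$ let $N(x,y)=\#\{k\ge0\colon y+kx\le1\}$ and
$$
w(x,y,\alpha,\beta)=\sqrt x\,e^{-\ii\alpha}\sum_{0\le k<N(x,y)}e^{-\ii k\beta},\qquad\alpha,\beta\in[0,2\pi).
$$
Let $\Lambda$ be the image of $(2\pi x)^{-2}dx\,dy\,d\alpha\,d\beta$ under $w$, restricted to $\mathbb C\setminus\{0\}$. Note that
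\begin{equation}\label{sqrt}
\int_0^{2\pi}\min\{1,x/\sin^2(\beta/2)\}\,d\beta\le C\sqrt x.
\end{equation}
For $x>1$ we have $|w|=\sqrt x\,1\{y\le1\}$. It follows that
$$
\int\min\{1,|w|^2\}\Lambda(dw)\le C\int_0^1x^{-1/2}dx+\int_1^\infty x^{-2}dx<\infty,
$$
whereas $\int_{|w|>1}|w|^2\Lambda(dw)\ge\int_1^\infty x^{-1}dx=\infty$. Put $h_z(w)=1-\cos\re(\bar zw)$ and $\Psi(z)=\int h_z\,d\Lambda$. Then $\hat\nu=e^{-\Psi}$ defines a circular, infinitely divisible law with infinite second moment. By dominated convergence, $\Psi(z)=o(|z|^2)$ as $|z|\to\infty$.

Write $s_d=\sin^2(d\theta/2)$. By the Borel--Cantelli lemma, almost every $\theta$ satisfies $\inf_dd^{5/2}s_d>0$. Fix such a $\theta$. Then $\sum_dd^{-4}/s_d<\infty$, so the series in the theorem has a finite sum, which we call $\Gamma(\theta)$. Moreover $\theta/2\pi$ is an irrational number of type at most $5/4$. Hence the discrepancy of its first $D$ multiples modulo one is $O(D^{-1/2})$; see \citet[Chapter~2, Theorem~3.2]{KN}. Fix also $z\in\mathbb C$. Constants below may depend on $\theta$ and $z$.

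Let $w_{d,s}$ be the sum of $e^{-\ii t\theta}$ over those $t\in[1,n]$ which lie in the progression $\{s+kd\colon0\le k<d^3\}$. Then
\begin{equation}\label{logcf}
-\log E\exp\big(\ii\,\re(\bar zS_n(\theta))/\sqrt n\big)=\sum_{d\ge1}d^{-5}\sum_{s\in\mathbb Z}h_z\big(\sqrt{d/n}\,w_{d,s}\big).
\end{equation}
We have $|w_{d,s}|^2\le1/s_d$ and $h_z(w)\le C\min\{1,|w|^2\}$. Take $\eta\in(0,1)$ and a power of two $d_0$, and split the sum over $d$ into four ranges.\medskip

\noindent
(i) Let $d\le d_0$. There are $n-O(1)$ progressions inside $[1,n]$, and $O(1)$ others meet this interval. By Taylor's formula, and since $e^{2\ii\theta}\ne1$, the $d$-th term of \eqref{logcf} converges to $|z|^2/4$ times the $d$-th term of $\Gamma(\theta)$.\medskip

\noindent
(ii) Let $d_0<d\le\eta n$. At most $n$ progressions lie inside $[1,n]$, and they contribute at most $Cd^{-4}/s_d$. At most $2d^4$ others meet $[1,n]$, and they contribute at most $Cd^{-1}\min\{1,d/(ns_d)\}$. Koksma's inequality bounds the difference between an average and the corresponding integral by the total variation times the discrepancy. Together with \eqref{sqrt} it gives
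$$
\sum_{D<d\le2D}\frac1d\min\Big\{1,\frac{d}{ns_d}\Big\}\le\frac1D\sum_{d\le2D}\min\Big\{1,\frac{2D}{ns_d}\Big\}\le C\big(\sqrt{D/n}+D^{-1/2}\big).
$$
Summing over dyadic $D$, we see that this range contributes at most $C\big(\sum_{d>d_0}d^{-4}/s_d+\sqrt\eta+d_0^{-1/2}\big)$.\medskip

\noindent
(iii) Let $\eta n<d\le n/\eta$. The residue class of $\tau\in\{1,\ldots,d\}$ has $N=N(d/n,\tau/n)\le1+1/\eta$ points in $[1,n]$. If $N\ge1$ and $n$ is large, then $d^3-N+1$ progressions contain all these points, and at most $2N$ others contain some of them. So this range contributes
$$
\frac1{n^2}\sum_{\eta n<d\le n/\eta}\ \sum_{\tau=1}^d\Big(\frac dn\Big)^{-2}h_z\Big(w\Big(\frac dn,\frac\tau n,\tau\theta,d\theta\Big)\Big)+o(1).
$$
By Weyl's theorem the points $(d/n,\tau/n,\tau\theta,d\theta)$, with angles taken modulo $2\pi$, become equidistributed. The summand is a bounded and almost everywhere continuous function of them. The expression therefore converges to the part of the integral $\Psi(z)$ with $\eta<x\le1/\eta$.\medskip

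\noindent
(iv) Let $d>n/\eta$. At most $nd^3$ progressions meet $[1,n]$, so this range contributes at most $\sum_{d>n/\eta}2nd^{-2}\le C\eta$.\medskip

Letting $n\to\infty$, and then $\eta\to0$ and $d_0\to\infty$, we find that \eqref{logcf} converges to $\Gamma(\theta)|z|^2/4+\Psi(z)$. Thus the limit law is $\CN_{\mathbb C}(0,\Gamma(\theta))*\nu$. For almost every $\theta$, parts {\bf (II)} and {\bf (IV)} give $2\pi f(\theta)\le\Gamma(\theta)+4\Psi(z)/|z|^2$ for all $z\ne0$, and hence $2\pi f(\theta)\le\Gamma(\theta)$. Lemma~\ref{le:sum} gives the opposite inequality.
\end{proof}

\section{Proofs}\label{se:proofs}

\subsection{Preliminary lemmas}

The first lemma is a multivariate form of the conditional CLT in \citet[Remark~2.3]{PW}; see also \citet{BP}. We derive it from their martingale approximation.

\begin{Lemma}\label{le:cond}
Let $(\K_t)$ be a stationary filtration. Let $Y_0$ be square integrable and $\K_0$-measurable, with values in a finite dimensional subspace of $H_0$, and suppose that $E[Y_0|\K_{-\infty}]=0$. Put $Y_t=Y_0\circ T^t$.
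\begin{description}
\item[(a)] For almost every $\theta$, the Prokhorov distance between $\CN_H(0,2\pi\F_\theta^Y)$ and the conditional law of $S_n^Y(\theta)/\sqrt n$ given $\K_0$ tends to zero in probability.
\item[(b)] Unless $Y_0=0$ a.s., the function $\log\tr(\F^Y_\theta)$ is integrable.
\end{description}
\end{Lemma}
\begin{proof}
Let $\mathcal P_0=E[\,\cdot\,|\K_0]-E[\,\cdot\,|\K_{-1}]$. We apply Lemmas~4.1 and 4.2 and relation (4.7) of \citet{PW} to each coordinate. They show that the spectral density exists, that for almost every $\theta$ the series $Z(\theta)=\sum_{t\ge0}\mathcal P_0(Y_t)e^{-\ii t\theta}$ converges in $L^2$, and that
\begin{equation}\label{mart}
E\Big\|S_n^Y(\theta)-\sum_{t=1}^ne^{-\ii t\theta}Z(\theta)\circ T^t\Big\|^2=o(n).
\end{equation}
By \eqref{mart} and the Fej\'er--Lebesgue theorem, $E[Z(\theta)\otimes Z(\theta)]=2\pi\F_\theta^Y$ almost everywhere. Fix a $\theta$ with these properties such that $e^{2\ii\theta}$ is not one of the countably many eigenvalues of $T$.

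For $u\in H$ put $\zeta=\langle Z(\theta),u\rangle$ and $\xi_{n,t}=n^{-1/2}\re(e^{-\ii t\theta}\zeta\circ T^t)$, $1\le t\le n$. These are martingale differences for $(\K_t)$, and $E\max_t\xi_{n,t}^2\to0$ since $\zeta\in L^2$. By the mean ergodic theorem,
$$
\sum_{t=1}^n\xi_{n,t}^2=\frac1{2n}\sum_{t=1}^n\big(|\zeta|^2\circ T^t+\re(e^{-2\ii t\theta}\zeta^2\circ T^t)\big)\to\pi\langle\F_\theta^Yu,u\rangle\quad\text{in }L^1.
$$
Let $E_n\in\K_0$ have probabilities bounded away from zero. All these properties of the $\xi_{n,t}$, as well as \eqref{mart}, remain true under $P(\,\cdot\,|E_n)$. They are the hypotheses of the martingale CLT of \citet[Theorem~2.3]{Mc}. By the Cram\'er--Wold device, $S_n^Y(\theta)/\sqrt n$ converges under $P(\,\cdot\,|E_n)$ to $\gamma=\CN_H(0,2\pi\F_\theta^Y)$.

Let $h$ be real, bounded and continuous. If $E[h(S_n^Y(\theta)/\sqrt n)|\K_0]-\int h\,d\gamma$ exceeded some $\delta>0$ with probability bounded away from zero along a subsequence, we could take these events as $E_n$ and get a contradiction. The same applies to $-h$. So the difference tends to zero in probability. Using a countable convergence determining class of functions $h$ we obtain {\bf (a)}.

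If $Y_0\ne0$, then $W=\mathcal P_0(Y_t)\ne0$ for some $t\ge0$. The function $\theta\mapsto E\langle Z(\theta),W\rangle$ is square integrable and not zero, and its Fourier series is one-sided. By Szeg\H{o}'s theorem the logarithm of its modulus is integrable. Its squared modulus is at most $2\pi\,\tr(\F_\theta^Y)E\|W\|^2$, and $\tr(\F_\theta^Y)$ is integrable. This gives {\bf (b)}.
\end{proof}

\begin{Lemma}\label{le:split}
Let $Y_t=Y_0\circ T^t$ have square integrable coordinates and a spectral density matrix, and let $\B$ be a $\sigma$-algebra with $T^{-1}\B=\B$. Then $(E[Y_t|\B])$ and $(Y_t-E[Y_t|\B])$ have spectral density matrices, which add up to that of $(Y_t)$.
\end{Lemma}
\begin{proof}
The two processes are stationary and uncorrelated with each other at all lags. So their non-negative definite spectral measures add up to that of $(Y_t)$, which is absolutely continuous.
\end{proof}

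The next lemma is the key step. In general one cannot interchange intersections and joins of $\sigma$-algebras, but a bound on the entropy makes this possible. The computation is a variant of a classical one from the theory of the Pinsker algebra \citep{RS}. We write $\Ent$ for Shannon entropy with natural logarithms.

\begin{Lemma}\label{le:ent}
Let $(\K_t)$ be a stationary filtration. Let $V^{(m)}$, $m\ge1$, be $\K_0$-measurable variables with countably many values, such that $V^{(m+1)}$ is a function of $V^{(m)}$ and $\Ent(V^{(m)})\le2^{-m}$. Put $\V_m=\sigma(V^{(m)}\circ T^t\colon t\in\mathbb Z)$. Then, up to null sets,
$$
\bigcap_{m\ge1}\ \bigcap_{t\in\mathbb Z}(\K_t\vee\V_m)=\K_{-\infty}.
$$
\end{Lemma}
\begin{proof}
Call the left hand side $\B$. Fix $m$ and $G\in\K_0$. Write $V_t=V^{(m)}\circ T^t$ and $e_n=\Ent(V_0,\ldots,V_n|\K_{-1})$. Since $V_0$ is $\K_0$-measurable, stationarity gives $\Ent(V_0,\ldots,V_n|\K_0)=e_{n-1}$. The conditional mutual information of $1_G$ and $(V_0,\ldots,V_n)$ given $\K_{-1}$ therefore equals
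$$
e_n-\Ent\big(V_0,\ldots,V_n|\K_{-1}\vee\sigma(G)\big)\le e_n-e_{n-1}\le\Ent(V_n)\le2^{-m}.
$$
This information is also the expected relative entropy of the Bernoulli law with parameter $q_n=P(G|\K_{-1},V_0,\ldots,V_n)$ with respect to the one with parameter $q=P(G|\K_{-1})$. Pinsker's inequality yields $2E(q_n-q)^2\le2^{-m}$. The $V_t$ with $t<0$ are $\K_{-1}$-measurable, so $q_n\to P(G|\K_{-1}\vee\V_m)$. Thus $D=1_G-q$ satisfies
$$
E\big(E[D|\K_{-1}\vee\V_m]^2\big)\le2^{-m-1}.
$$
As $\B\subset\K_{-1}\vee\V_m$ for all $m$, we conclude that $E[D|\B]=0$.

Such variables $D$ span a dense subspace of $L^2(\K_0)\ominus L^2(\K_{-1})$. Since $T^{-1}\B=\B$, the space $L^2(\B)$ is orthogonal to $L^2(\K_t)\ominus L^2(\K_{t-1})$ for every $t$. Hence it is orthogonal to $L^2(\bigvee_t\K_t)\ominus L^2(\K_{-\infty})$. But $\K_{-\infty}\subset\B\subset\bigvee_t\K_t$, and the claim follows.
\end{proof}

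\subsection{The generalized spectral density}\label{se:constr}

The variable $x_j=\lfloor\langle X_0,v_j\rangle\rfloor$ is integer valued and integrable, so it has finite entropy. Hence both the entropy of $x_j1\{|x_j|>\ell\}$ and the probability that it is not zero vanish as $\ell\to\infty$. Choose thresholds $\ell_{m,j}$, increasing in $m$, for which both are at most $2^{-m-j}$, and put
$$
V^{(m)}=\big(x_j1\{|x_j|>\ell_{m,j}\}\colon j\ge1\big).
$$
Almost surely only finitely many entries are not zero, so we may regard $V^{(m)}$ as countably valued. By subadditivity of entropy, the conditions of Lemma~\ref{le:ent} hold for every stationary filtration to which $(X_t)$ is adapted. Define
$$
\B_m=\bigcap_{t\in\mathbb Z}(\G_t\vee\V_m),\qquad Y_t^{(m)}=X_t-E[X_t|\B_m].
$$
The $j$-th entry of $V^{(m)}$ is $\B_m$-measurable and differs from $\langle X_0,v_j\rangle$ by at most $\ell_{m,j}+1$. Consequently $|\langle Y_0^{(m)},v_j\rangle|\le2(\ell_{m,j}+1)$, and the filtration $(\G_t\vee\V_m)$ is admissible. Let $\F_\theta^{(m)}$ be the spectral density matrix of $Y^{(m)}$, and let $f_{m,j}(\theta)$ be its diagonal entries. They are even functions, since $Y^{(m)}$ is real.

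The $\sigma$-algebras $\B_m$ are $T$-invariant and decreasing. For $l>m$ we thus have $Y_t^{(m)}=Y_t^{(l)}-E[Y_t^{(l)}|\B_m]$. By Lemma~\ref{le:split},
\begin{equation}\label{mono}
Y^{(l)}-Y^{(m)}\quad\text{has spectral density}\quad\F_\theta^{(l)}-\F_\theta^{(m)}\ge0.
\end{equation}
After redefining all these matrices as zero on a symmetric null set, we may assume that the inequality holds for all $\theta$. Put
$$
f(\theta)=\lim_{m\to\infty}\sum_jf_{m,j}(\theta).
$$
If $f(\theta)<\infty$, the quadratic forms $\langle\F^{(m)}_\theta u,u\rangle$ on $\bigcup_k\Pi_kH$ increase and are bounded by $f(\theta)\|u\|^2$. Their limit defines a non-negative definite operator $\F_\theta$ on $H$. By monotone convergence its trace is $f(\theta)$.

We will use the finite dimensional processes $W^{(m)}_t=\Pi_mY_t^{(m)}$, to which Lemma~\ref{le:cond} applies with the filtration $(\G_t\vee\V_m)$. Set
$$
f_m(\theta)=\sum_{j\le m}f_{m,j}(\theta),\qquad\gamma_\theta^{(m)}=\CN_H\big(0,2\pi\,\Pi_m\F_\theta^{(m)}\Pi_m\big).
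$$
Then $f_m\uparrow f$. If $f(\theta)<\infty$, then $\Pi_m\F_\theta\Pi_m\to\F_\theta$ in trace norm, and $\Pi_m(\F_\theta-\F_\theta^{(m)})\Pi_m$ is non-negative with trace at most $f(\theta)-f_m(\theta)$. Therefore $\gamma_\theta^{(m)}\to\gamma_\theta$ weakly.

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $(Y_t)$ be given by \eqref{Y}. The $\sigma$-algebra $\B'_m=\bigcap_t(\K_t\vee\V_m)$ contains both $\B_m$ and $\K_{-\infty}$. Hence
$$
X_t-E[X_t|\B_m']=Y^{(m)}_t-E[Y_t^{(m)}|\B'_m]=Y_t-E[Y_t|\B_m'].
$$
We apply Lemma~\ref{le:split} to the last two expressions. The first shows that the spectral density of this process is at most $\F_\theta^{(m)}$. The second shows that it equals $\F_\theta^\K$ minus the spectral density of $(E[Y_t|\B'_m])$. By Lemma~\ref{le:ent} and reverse martingale convergence, each coordinate of $E[Y_0|\B_m']$ tends to zero in $L^2$. So the entries of the latter density tend to zero in $L^1$, and almost everywhere along a subsequence. The proposition follows.
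\end{proof}

The last lemma shows that no variance is lost in the construction.

\begin{Lemma}\label{le:pars}
Let $(a_s\colon s\in\mathbb Z)$ be real and absolutely summable. Put $A(\theta)=\sum_sa_se^{-\ii s\theta}$ and $(a*X)_t=\sum_sa_sX_{t-s}$. Then, with $0\cdot\infty=0$,
$$
E\|(a*X)_0\|^2=\int_{-\pi}^\pi|A(\theta)|^2f(\theta)\,d\theta.
$$
If this is finite, then each coordinate of $(a*Y^{(m)})_0$ converges in $L^2$ to that of $(a*X)_0$.
\end{Lemma}
\begin{proof}
Let $\xi=\langle(a*X)_0,v_j\rangle$. Then $\xi_m=\xi-E[\xi|\B_m]$ is the $j$-th coordinate of $(a*Y^{(m)})_0$, so that $E\xi_m^2=\int|A|^2f_{m,j}$. Assumption~\ref{ass} and stationarity give $E[\xi|\G_{-\infty}]=0$. By Lemma~\ref{le:ent} and reverse martingale convergence, $\xi_m\to\xi$ almost surely. If $E\xi^2<\infty$, the convergence also holds in $L^2$. If $E\xi^2=\infty$, Fatou's lemma gives $E\xi_m^2\to\infty$. In both cases $E\xi_m^2\to E\xi^2$. Now sum over $j$ and use monotone convergence.
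\end{proof}

\subsection{Proofs of Theorems~\ref{main} and \ref{main2}}

We need a small ball estimate. If $\xi\sim\CN_H(0,\Gamma)$ and $\Gamma$ has eigenvalues $\lambda_j$, then
\begin{equation}\label{ball}
P(\|\xi\|\le r)\le e\,Ee^{-\|\xi\|^2/r^2}=e\prod_j\frac1{1+\lambda_j/r^2}\le\frac{e}{1+\tr(\Gamma)/r^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
The identity in {\bf (I)} is Lemma~\ref{le:pars} with $A=1$. If $X_0\ne0$, it shows that some $W^{(m)}$ is not zero. Then $\log f_m$ is integrable by Lemma~\ref{le:cond}, and $f\ge f_m$. This completes {\bf (I)}.

Now fix $\theta$ such that $\theta/\pi$ is irrational and part {\bf (a)} of Lemma~\ref{le:cond} holds for all $W^{(m)}$. We have
\begin{equation}\label{dec}
\Pi_mS_n(\theta)/\sqrt n=S_n^{W^{(m)}}(\theta)/\sqrt n+R_{n,m},
\end{equation}
where $R_{n,m}=\Pi_mE[S_n(\theta)|\B_m]/\sqrt n$ is measurable with respect to $\G_0\vee\V_m$. Let $\mu_{n,m}$ be the conditional law of the first summand given this $\sigma$-algebra, and let $B(y,r)$ denote a closed ball. By the inequality of \citet{An}, a centered Gaussian law in finite dimensions gives no more mass to $B(y,r)$ than to $B(0,r)$. Hence, for $\delta>0$ and with probability tending to one,
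$$
\sup_y\mu_{n,m}(B(y,r))\le\sup_y\gamma_\theta^{(m)}(B(y,r+\delta))+\delta=\gamma_\theta^{(m)}(B(0,r+\delta))+\delta.
$$
We condition in \eqref{dec}, use that $\Pi_m$ is a contraction, and let $\delta\to0$. For every $m$ this gives
$$
\limsup_{n\to\infty}\ \sup_yP\big(\|S_n(\theta)/\sqrt n-y\|\le r\big)\le\gamma_\theta^{(m)}(B(0,r)).
$$
Let $m\to\infty$. If $f(\theta)=\infty$, the right hand side tends to zero by \eqref{ball}, which proves {\bf (II)}. Otherwise $\gamma_\theta^{(m)}\to\gamma_\theta$, and the portmanteau theorem gives {\bf (III)}.

For {\bf (IV)} let $\mu\in\Lim_\theta$. If $u\in\Pi_mH$, then \eqref{dec} and Lemma~\ref{le:cond} show that
$$
Ee^{\ii\re\langle S_n(\theta),u\rangle/\sqrt n}=\hat\gamma_\theta^{(m)}(u)\,Ee^{\ii\re\langle R_{n,m},u\rangle}+o(1).
$$
Thus on $\Pi_mH$ the quotient $\hat\mu/\hat\gamma_\theta^{(m)}$ is a pointwise limit of characteristic functions, and so it is positive definite there. Letting $m\to\infty$, we see that $\psi=\hat\mu/\hat\gamma_\theta$ is positive definite on every $\Pi_kH$, and by continuity on $H$. Regard $H$ as a real Hilbert space. By the theorem of \citet{Sa}, a positive definite function with value one at the origin is the characteristic functional of a law if and only if it is continuous at the origin in the topology generated by the non-negative trace class quadratic forms. Both $\hat\mu$ and $\hat\gamma_\theta$ have this continuity, and hence so has $\psi$. Therefore $\psi=\hat\nu$ for some law $\nu$, and $\mu=\gamma_\theta*\nu$. Finally,
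$$
S_n(\theta)\circ T=e^{\ii\theta}S_n(\theta)-X_1+e^{-\ii n\theta}X_{n+1}
$$
shows that $\mu$ is invariant under multiplication by $e^{\ii\theta}$. As $\theta/\pi$ is irrational, $\mu$ is circular. Then $\psi(e^{\ii\alpha}u)=\psi(u)$ for all $\alpha$, which means that $\nu$ is circular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
We first show that
\begin{equation}\label{fM}
f(\theta)\le5M(\theta)\quad\text{for almost every }\theta.
\end{equation}
If $f(\theta)=\infty$, this follows from {\bf (II)}. If $0<f(\theta)<\infty$, then {\bf (III)} and \eqref{ball} with $r^2=2\pi f(\theta)/5$ give
$$
\limsup_{n\to\infty}P\left(\frac{\|S_n(\theta)\|^2}{2\pi n}\le\frac{f(\theta)}5\right)\le\frac e6<\frac12,
$$
and \eqref{fM} follows again.

Suppose now that $\int_If<\infty$, and let $J\subset I$ be a compact interval. Choose a smooth, even and $2\pi$-periodic function $A$ with values in $[0,1]$, which equals one on $J$ and vanishes on $[0,\pi]\setminus I$. Its Fourier coefficients $a_s$ are real and $\sum_s|sa_s|<\infty$. Since $f$ is even, Lemma~\ref{le:pars} shows that $a*X$ is square integrable. So is $\Delta=a*(X-W^{(m)})$. By the same lemma, the coordinates of $\Delta$ are the $L^2$ limits of those of $a*(Y^{(l)}-W^{(m)})$ as $l\to\infty$. By \eqref{mono}, the $j$-th of these has spectral density $A^2(f_{l,j}-1\{j\le m\}f_{m,j})$. Letting $l\to\infty$ and summing over $j$ we obtain
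$$
E\langle\Delta_h,\Delta_0\rangle=\int_{-\pi}^\pi A(\theta)^2\big(f(\theta)-f_m(\theta)\big)e^{\ii h\theta}d\theta.
$$
The Fej\'er--Lebesgue theorem now gives, for almost every $\theta\in J$ and all $m$,
\begin{equation}\label{rest}
E\|S_n^\Delta(\theta)\|^2/n\to2\pi\big(f(\theta)-f_m(\theta)\big).
\end{equation}

For any integrable stationary process $(U_t)$ we have
$$
S_n^{a*U}(\theta)=\sum_sa_se^{-\ii s\theta}\sum_{t=1-s}^{n-s}U_te^{-\ii t\theta},
$$
and thus $E\|S_n^{a*U}(\theta)-A(\theta)S_n^U(\theta)\|\le2E\|U_0\|\sum_s|sa_s|$. We apply this to $U=X-W^{(m)}$ and $\theta\in J$, where $A(\theta)=1$, and get
$$
S_n(\theta)/\sqrt n=S_n^{W^{(m)}}(\theta)/\sqrt n+S_n^\Delta(\theta)/\sqrt n+o_P(1).
$$
For almost every $\theta\in J$ the first term converges in law to $\gamma^{(m)}_\theta$. As $m\to\infty$ we have $\gamma_\theta^{(m)}\to\gamma_\theta$, and the limit in \eqref{rest} tends to zero. By the approximation principle, $S_n(\theta)/\sqrt n\dto\gamma_\theta$. Since $J$ was arbitrary, this holds for almost every $\theta\in I$.

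At such a frequency and for $c>2f(\theta)$, the portmanteau theorem and Markov's inequality give
$$
\limsup_{n\to\infty}P\big(\|S_n(\theta)\|^2\ge2\pi nc\big)\le f(\theta)/c<1/2.
$$
Hence $M\le2f$ almost everywhere on $I$. Together with \eqref{fM} this proves {\bf (b)}.

The lower bound in {\bf (a)} follows from \eqref{fM} and {\bf (I)}. For the upper bound we may assume that $E\|X_0\|^2<\infty$. Then $f$ is integrable, so $M\le2f$ almost everywhere on $(0,\pi)$. Both functions are even, and {\bf (I)} completes the proof.
\end{proof}

\end{document}
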